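# THE EXCHANGE RATE BETWEEN FEEDBACK AND QUERY BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that must fix its tool calls in advance can compensate by making more of them. We ask how much more budget it needs to do at least as well as the best adaptive agent, with no loss of expected utility, whatever the tools. We call this factor the exchange rate of the task. For identifying one of $n$ equally likely hypotheses with noisy tools, we prove that the rate is $n(n-1)+O(n\log n)$, with a matching lower bound of $n(n-1)$. The guarantee holds at every budget and does not depend on the number of tools, their costs, or their noise. For top-$\ell$ accuracy the rate is $\Theta_\ell(n^{\ell+1})$. Uniformity is essential: under every other full-support prior, the rate is infinite. Even with two hypotheses, there are menus of $m$ tools on which $\lceil\ln m\rceil$ adaptive calls beat every plan with fewer than $m/e$ calls. The rate is likewise infinite for every utility without a dominant action, at almost every prior.

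## 1 INTRODUCTION

A diagnostic agent can wait for each response before choosing its next query, or it can send all its queries at once. Anonymous (2026) compares these protocols at a common budget $C$. That work defines the *adaptive information value* $G_{\rm info}(C)=V_{\rm ad}(C)-V_{\rm na}(C)$ as the difference between their optimal expected utilities. It bounds this value using the smallest Bhattacharyya affinity that the budget permits for each pair of hypotheses, and it warns that unequal resources confound the comparison. This leaves a quantitative question: how unequal must the query budgets be before the advantage of feedback is certain to disappear?

Consider a network with $n$ candidate faults, arranged in pairs. A cheap scan names the faulty pair, and each pair has its own test. An adaptive agent pays for about one test, while a fixed plan pays for $n/2$. Now let the scan be noisy, so that it reports the true fault together with a random decoy. Any pair may come up, and a fixed plan may need a test for each. With more elaborate noise, the best next query can depend on the whole posterior. It is then unclear whether any function of $n$ bounds the extra budget.

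The answer depends discontinuously on the prior. Our contributions are:

- We determine the exchange rate of identification under a uniform prior, including its leading constant. The main term comes from running each pair's affinity-minimizing queries twice.
- We determine the rate of top-$\ell$ accuracy within a factor of two, for fixed $\ell$ and large $n$.
- We show that, among full-support priors, these tasks have a finite rate only at the uniform one. At any other, buying every tool in advance is optimal in the worst case up to a logarithmic factor.

## 2 RELATED WORK

Active hypothesis testing compares adaptive and fixed policies mainly through error exponents (Naghshvar & Javidi, 2013; Nitinawarat et al., 2013). For two classical channels, feedback does not improve the exponent (Hayashi, 2009), although it can improve accuracy at a finite budget (Harrow et al., 2010). Nuradha & Wilde (2025) determine the query complexity of two classical channels up to constants when the target error is small. Bergh et al. (2022) parallelize binary quantum discrimination at finite length, comparing decay rates of the type II error. These results do not give a channel-independent factor that preserves the Bayes value at every accuracy level.

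Trading sophistication for extra resources follows Bulow & Klemperer (1996). Guha & Munagala (2008) show that extra budget need not close the adaptivity gap in budgeted learning as the number of arms, and hence of hypotheses, grows. Harrow et al. (2010) give two quantum channels for which two adaptive uses beat any number of parallel uses. Our unbounded separation is classical and keeps the decision problem fixed. It exploits the fact that weak evidence can be worthless, a phenomenon associated with Radner & Stiglitz (1984).

The upper bound borrows three tools: farthest-first traversal (Gonzalez, 1985), determinant-maximizing designs (Kiefer & Wolfowitz, 1960; Bhaskara et al., 2023), and the comparison of adapted with independent sums (de la Peña & Giné, 1999). Avital et al. (2026) characterize total variation between product laws up to constants, using the midpoint increments that also appear in our Lemma 8. We prove the versions we need.

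## 3 THE EXCHANGE RATE

We use the model of Anonymous (2026). A *task* consists of a set $H$ of $n\ge2$ hypotheses, a prior $p$, and a utility $u(a,h)$ on a finite action set. Priors have full support throughout. An *interface* is a finite menu of tools $q$, each with a cost $c_q>0$ and a channel $W_q(z\mid h)$ on a finite alphabet. Tools may be repeated, and each call has fresh noise.

A *script* is a list of calls fixed in advance. The value $V_{\rm na}(C)$ is the best expected utility of a script of cost at most $C$. The value $V_{\rm ad}(C)$ is the best expected utility of an adaptive policy that spends at most $C$ on every path.

**Definition 1 (Exchange rate).** The exchange rate $R(p,u)$ is the infimum of all $r\ge0$ such that
$$V_{\rm na}(rC)\ge V_{\rm ad}(C)\qquad\text{for every interface and every budget }C.$$
It is infinite if there is no such $r$.

For $1\le\ell<n$, *top-$\ell$ accuracy* is the utility $u_\ell(a,h)=\mathbf 1\{h\in a\}$, whose actions are the $\ell$-subsets of $H$. Exact identification is $u_1$. Two elementary cases provide a baseline.

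**Proposition 2 (Small menus and noiseless tools).** *For every task, the factor $m$ suffices on interfaces with $m$ tools, and the factor $\lfloor n/2\rfloor$ suffices on deterministic interfaces. The latter factor is optimal for identification.*

The proof is in Appendix E.

## 4 A FINITE RATE UNDER THE UNIFORM PRIOR

**Theorem 3 (Exchange rate of top-$\ell$ accuracy).** *For the uniform prior and $1\le\ell<n$,*
$$\Big\lfloor\frac{\ell+3}{2}\Big\rfloor\binom n{\ell+1}\ \le\ R(p,u_\ell)\ \le\ (\ell+1)\binom n{\ell+1}+O(\ell^9n\log n),$$
*with an absolute implied constant. Half of the lower bound already holds for unit costs and $C=2$.*

At $\ell=1$ the leading terms coincide.

**Corollary 4 (Identification).** *For the uniform prior,*
$$n(n-1)\le R(p,u_1)\le n(n-1)+O(n\log n).$$

Noise therefore raises the rate of identification from about $n/2$ to about $n^2$. For lists of length $\lfloor n/2\rfloor$, the rate is exponential in $n$ but remains finite.

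**Relation to prior results.** The affinity floor of Anonymous (2026) suggests a script for identification: run each pair's minimizing queries twice. A union bound shows that its error is at most $O(n^2)$ times the adaptive error. That estimate controls exponents, but it is vacuous once the adaptive error exceeds order $n^{-2}$. Theorem 3 removes the loss entirely at a lower-order cost, even when accuracy is arbitrarily close to chance. It also shows that both the number of pairs and the factor two are necessary.

The upper bound (Appendices A and B) selects a set of hypotheses that a script can separate cheaply. The adaptive policy may still gain a little from hypotheses close to selected ones. The script recovers that gain by amplifying one weak signal in each neighborhood. The lower bound is in Appendix C.

## 5 NO FINITE RATE UNDER OTHER PRIORS

Under a uniform prior, arbitrarily weak evidence can break a tie. If evidence must first cross a threshold, feedback can assemble weak signals that cross it together.

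**Theorem 5 (Thresholds force an infinite rate).** *Suppose there are disjoint nonempty sets $B_0,B_1\subseteq H$ such that*
$$\varphi(y)=\max_a\Big[\sum_{h\in B_0}p_hu(a,h)+y\sum_{h\in B_1}p_hu(a,h)\Big]$$
*is affine near $y=1$ but not on $[1,\infty)$. For all $k,m\ge2$, there is an interface with $m$ unit-cost tools such that*
$$V_{\rm na}(T)<V_{\rm ad}(k)\qquad\text{whenever }T<m^{1-1/k}.$$
*In particular, $R(p,u)=\infty$.*

Two adaptive calls can thus require $\sqrt m$ fixed calls. For $m\ge3$, taking $k=\lceil\ln m\rceil$ forces at least $m/e$ fixed calls. The factor $m$ in Proposition 2 is then optimal up to $O(\log m)$.

**Corollary 6 (Dichotomy).** *The rate $R(p,u_\ell)$ is finite if and only if $p$ is uniform. If $u$ is any utility for which no action is optimal under all hypotheses, then $R(p,u)=\infty$ for every prior outside finitely many hyperplanes.*

Both proofs are in Appendix D. Table 1 summarizes the results for identification.

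*Table 1: Worst-case budget factor needed to match adaptive identification.*

| tools | uniform prior | any other prior |
|---|---|---|
| deterministic | $\lfloor n/2\rfloor$ | $\lfloor n/2\rfloor$ |
| noisy | $(1+o(1))n^2$ | $\infty$ |

## 6 LIMITATIONS AND CONCLUSION

The exchange rate is a worst case over interfaces and allows no loss of utility. Our lower bounds use rare responses, so their absolute utility differences are very small. The upper bound has large lower-order constants, and we do not claim an efficient construction. A factor of up to two remains in the leading term for $\ell\ge2$ and for unit costs. We do not classify all utilities at their exceptional priors.

For top-$\ell$ accuracy on equally likely hypotheses, a budget factor determined by $n$ and $\ell$ replaces feedback on every interface. An arbitrarily small change of prior destroys every such guarantee.

## A TWO LEMMAS ON SCRIPTS

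**Notation.** Identify a script or policy $E$ with its transcript laws $(E_h)_{h\in H}$. For $J\subseteq H$, define the overlap and the affinity (Matusita, 1967) by
$$o_J(E)=\sum_\tau\min_{h\in J}E_h(\tau),\qquad \rho_J(E)=\sum_\tau\prod_{h\in J}E_h(\tau)^{1/|J|}.$$
Affinity multiplies when scripts are concatenated. Write $t_{ij}=1-o_{ij}$ for total variation and $d_{ij}=\|\sqrt{E_i}-\sqrt{E_j}\|_2$ for Hellinger distance. Then $d_{ij}^2=2(1-\rho_{ij})$ and $t_{ij}\le d_{ij}$.

For $|J|=\ell+1$ and distinct $i,j\in J$, Hölder's inequality gives
$$o_J\le\rho_J\le\rho_{ij}^{2/(\ell+1)},\qquad \rho_J^{\ell+1}\le3o_J.\tag{1}$$
For the last inequality, separate the smallest factor at each transcript. The geometric mean of the others is at most $\ell^{-1}\sum_{h\in J}E_h$, so $\rho_J^{\ell+1}\le(1+1/\ell)^\ell o_J$.

Fix an optimal adaptive policy $A$ of budget $C$. It may be taken deterministic, because a randomized policy is a mixture of deterministic ones. Let $\sigma_J$ minimize $\rho_J$ among the finitely many scripts of cost at most $C$. Then
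$$\rho_J(\sigma_J)\le\rho_J(A).\tag{2}$$
For pairs, this is the affinity floor of Anonymous (2026). The same induction works for every $J$. If $A$ first calls $q$ and continues with $A^z$ after response $z$, then $\rho_J(A)\ge\rho_J(q)\min_z\rho_J(A^z)$, and each $A^z$ has budget $C-c_q$.

The first lemma applies the standard determinant exchange argument.

**Lemma 7 (One script for all pairs).** *For every nonempty $S\subseteq H$, there is a script $D_S$ of cost at most $2|S|C$ such that $\rho_{ij}(D_S)\le\exp(-d_{ij}(A)^2/2)$ for all $i,j\in S$.*

*Proof.* For each script $\sigma$ of cost at most $C$, form the Gram matrix $M_\sigma=(\rho_{ij}(\sigma))_{i,j\in S}$. Work on the sum of their ranges, which has dimension $r\le|S|$. Choose $2r$ such scripts, with repetition, so that the sum $M$ of their matrices has maximum determinant. This determinant is positive, since $r$ scripts suffice to span the space.

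Change coordinates so that $M=I$. Some summand $M_1$ has trace at most $1/2$. For every $\sigma$, maximality and $(I-M_1)^{-1}\succeq I$ give
$$1\ge\det(I-M_1+M_\sigma)\ge\det(I-M_1)(1+\operatorname{tr}M_\sigma)\ge\tfrac12(1+\operatorname{tr}M_\sigma).$$
Hence $M_\sigma\preceq M$. In the original coordinates, evaluate this inequality on $e_i-e_j$ with $\sigma=\sigma_{ij}$. By (2), the values $d_{ij}^2$ of the chosen scripts sum to at least $d_{ij}(A)^2$. Concatenate them and use $\rho_{ij}\le e^{-d_{ij}^2/2}$. ∎

For $i\in H$ and $F\subseteq H\setminus\{i\}$, define
$$g(i,F)=\sum_\tau\max_{j\in F}\big(A_j(\tau)-A_i(\tau)\big)_+,\qquad g(i,\varnothing)=0.$$

**Lemma 8 (One pair recovers a small gain).** *Let $\lambda\ge1$ be an integer, let $F\ne\varnothing$, and suppose $g=g(i,F)\le1/(4\lambda)$. Then some $j\in F$ and some script of cost at most $5400\lambda^2|F|C$ satisfy $t_{ij}\ge\lambda g$.*

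*Proof.* Assume $g>0$ and put $a=g/3$. For a given $j$, write the two response laws of tool $q$ as
$$W_q(\cdot\mid j)=(1+\xi)\bar W_q,\qquad W_q(\cdot\mid i)=(1-\xi)\bar W_q,$$
where $\bar W_q$ is their average. Under $\bar W_q$, the variable $\xi\in[-1,1]$ has mean zero. Set
$$\psi_j(q)=\mathbb E_{\bar W_q}\min\{\xi^2/a,|\xi|\}.$$
Let $\Psi_j$ be the largest sum of $\psi_j$ along a script of cost at most $C$.

**Step 1: some $\Psi_j$ is large.** Let $f(x)=(x-1)^2/(2a)$ for $|x-1|\le a$, and $f(x)=|x-1|-a/2$ otherwise. For $x\ge0$ and $|\xi|\le1$,
$$f(x+x\xi)-f(x)-f'(x)x\xi\le2x\min\{\xi^2/a,|\xi|\}.\tag{3}$$
Indeed, the left side is at most $\min\{x^2\xi^2/(2a),2x|\xi|\}$, which settles $x\le4$. For $x>4$ it vanishes unless $|\xi|>1/2\ge a$, and then the minimum in (3) is $|\xi|$.

Run $A$ against the channels $\bar W_q$. Relative to this run, $A_j$ and $A_i$ have densities $X=\prod_s(1+\xi_s)$ and $Y=\prod_s(1-\xi_s)$. Summing (3) along the partial products gives
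$$\mathbb Ef(X)\le2\,\mathbb E\sum_sX_{s-1}\psi_j(q_s)=2\,\mathbb E_{A_j}\sum_s\psi_j(q_s)\le2\Psi_j.$$
The same bound holds for $Y$. Since $|x-1|\le a/2+f(x)$ and $a\le1/2$, we have $X-(1+2a)Y\le f(X)+2f(Y)$. Therefore
$$3a=g\le2a+\sum_{j\in F}\sum_\tau\big(A_j-(1+2a)A_i\big)_+\le2a+6\sum_{j\in F}\Psi_j.$$
Fix $j$ with $\Psi_j\ge a/(6|F|)$.

**Step 2: repetition gives total variation.** Repeat the maximizing script $5400\lambda^2|F|$ times. The values $\psi_s=\psi_j(q_s)$ of its calls sum to $\Lambda a$ for some $\Lambda\ge900\lambda^2$. Let $\eta_s$ be $\xi_s/a$ clipped to $[-1,1]$. Under the average channels, $\mathbb E\xi_s\eta_s=\psi_s$ and $\mathbb E\eta_s^2\le\psi_s/a$. Let $Z=\sum_s\eta_s-\mu$, where $\mu$ is the mean of $\sum_s\eta_s$ under those channels.

Consider any hybrid product law in which each response follows either $i$ or $j$. Then $Z-\eta_s$ has variance at most $2\Lambda$, and its mean has absolute value at most $\Lambda a+1$. Put $w=2\sqrt\Lambda+\Lambda a+2$. Chebyshev's inequality gives $|Z-\eta_s|\le w-1$ with probability at least $1/2$.

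Let $\chi$ denote clipping to $[-w,w]$. Switching response $s$ from $i$ to $j$ raises $\mathbb E\chi(Z)$ by
$$2\,\mathbb E\big[\xi_s\big(\chi(Z)-\chi(Z-\eta_s)\big)\big],$$
where response $s$ is drawn from its average channel. The integrand is nonnegative. It equals $\xi_s\eta_s$ on the preceding event, which is independent of response $s$. The increase is thus at least $\psi_s$.

Switching all responses in turn gives $2w\,t_{ij}\ge\Lambda a$. Since $a\le1/(12\lambda)$,
$$t_{ij}\ge\frac{a}{4/\sqrt\Lambda+4/\Lambda+2a}\ge3\lambda a=\lambda g.\qquad∎$$

## B PROOF OF THE UPPER BOUND IN THEOREM 3

All distances in this appendix are $d_{ij}(A)$. Set
$$\delta=\frac1{2\ell},\qquad\sqrt\kappa=\frac1{30\ell^3}.$$

**Step 1: bounds on accuracy.** Let $\Phi_S(E)$ be the sum, over transcripts, of the $\ell$ largest values $E_h(\tau)$ with $h\in S$. The optimal accuracy of $E$ is $\Phi_H(E)/n$. Call an $(\ell+1)$-subset of $H$ a *conflict set*. For $|S|\ge\ell$,
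$$|S|-\sum_{J\subseteq S}o_J(E)\le\Phi_S(E)\le|S|-\max_{J\subseteq S}o_J(E),\tag{4}$$
where $J$ ranges over conflict sets and an empty maximum is zero. For the lower bound, each omitted entry is the minimum of the conflict set it forms with the top $\ell$. For the upper bound, the minimum of any conflict set is at most the largest omitted entry.

Next let $U$ be disjoint from $S$. Give each $j\in U$ an $\ell$-set $K(j)\subseteq S$, and put $F_i=\{j\in U:i\in K(j)\}$. Then
$$\Phi_{S\cup U}(A)\le\Phi_S(A)+\min\{\ell,|U|\}\sum_{i\in S}g(i,F_i).\tag{5}$$
Indeed, at most $\min\{\ell,|U|\}$ new entries join the top $\ell$ at any transcript. A new entry $j$ displaces one of value at least the $\ell$-th largest in $S$, which is at least $\min_{i\in K(j)}A_i(\tau)$.

**Step 2: select hypotheses.** Order $H$ greedily. At step $v$, choose the remaining hypothesis that is farthest from its $\ell$-th nearest previously chosen hypothesis, and call that distance $r_v$. Set $r_v=\infty$ for $v\le\ell$ and $r_{n+1}=0$. The sequence $(r_v)$ is nonincreasing. Every conflict set among the first $v$ points has diameter at least $r_v$, as its last point shows.

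Let $N$ consist of the points with $r_v>\delta$. Let $s\ge0$ be the least integer such that
$$r_{|N|+s+1}^2\le\kappa(s+1)/n,$$
and let $S$ consist of the first $|N|+s$ points. Two facts follow.

- Conflict sets in $N$ have diameter greater than $\delta$. A closed ball of radius $\delta/2$ therefore contains at most $\ell$ points of $N$.
- If $s\ge1$, conflict sets in $S$ have squared diameter greater than $\kappa s/n$.

Put $\omega=\max_{J\subseteq N}o_J(A)$. Add the points of $S\setminus N$ one at a time. By (5) and $t_{ij}\le d_{ij}$, each adds at most $\ell\delta=1/2$. With (4),
$$\Phi_S(A)\le|N|-\omega+s/2.\tag{6}$$

**Step 3: bound the remaining adaptive gain.** For $j\notin S$, let $K(j)$ be a set of $\ell$ nearest points in $S$. Their squared distances from $j$ are at most $\kappa(s+1)/n\le\kappa$. Define $F_i$ as in (5) with $U=H\setminus S$, and put
$$g_i=g(i,F_i),\qquad v_i=\sum_{j\in F_i}d_{ij}^2.$$
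Then
$$\sum_{i\in S}v_i\le\ell\kappa(s+1),\qquad g_i\le2\sqrt{v_i}+v_i.\tag{7}$$
For the second bound, write $A_j-A_i=2\sqrt{A_i}\Delta_j+\Delta_j^2$ with $\Delta_j=\sqrt{A_j}-\sqrt{A_i}$. Bound $\max_j\Delta_j^2$ by $\sum_j\Delta_j^2$ and apply Cauchy–Schwarz.

Call $i\in S$ *crowded* if it lies within $\delta/2$ of a point of $S\setminus N$. There are at most $(\ell+1)s$ crowded points. Call $i$ *quiet* if it is not crowded and $v_i\le\ell\kappa$.

By (7), at most $s$ points have $v_i>\ell\kappa$. Hence at most $3\ell s$ points are not quiet, and all are quiet when $s=0$. For $s\ge1$, Cauchy–Schwarz gives
$$\ell\sum_{i\text{ not quiet}}g_i\le\ell\big(2\sqrt{3\ell s\cdot2\ell\kappa s}+2\ell\kappa s\big)\le7\ell^2\sqrt\kappa\,s\le s/4.$$
Writing $\Gamma=\sum_{i\text{ quiet}}g_i$, we obtain from (5) and (6)
$$\Phi_H(A)\le|N|+3s/4-\omega+\ell\Gamma.\tag{8}$$

**Step 4: add one point per group.** A *group* is a set $K(j)$ that contains a quiet point $i$. The ball of radius $\delta/2$ about $i$ contains the group. It contains no point of $S\setminus N$ and at most $\ell$ points of $N$, so its intersection with $S$ is exactly the group. Any $K(j')$ meeting the group lies within $4\sqrt\kappa\le\delta/2$ of $i$, and therefore equals it. In particular, distinct groups are disjoint.

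In each group $K$, choose a quiet point $i_K$ with largest $g_i$. The sets $F_{i_K}$ are nonempty and disjoint. Quiet points outside all groups have $g_i=0$, so $\Gamma\le\ell\sum_Kg_{i_K}$.

By (7), $g_{i_K}\le3\sqrt{\ell\kappa}\le1/(8\ell^2)$. Lemma 8 with $\lambda=2\ell^2$ therefore gives points $j_K\in F_{i_K}$ and scripts $E^K$ such that
$$\sum_Kt_{i_Kj_K}(E^K)\ge2\ell\Gamma.\tag{9}$$

Let $S'$ be $S$ together with all the $j_K$. Call a conflict set in $S'$ *ordinary* unless it has the form $K\cup\{j_K\}$. We claim that an ordinary set $J$ of diameter at most $\delta/4$ consists of crowded points.

Suppose first that $j_K\in J$. Every point of $J\cap S$ is then within $\delta/2$ of $i_K$, so it belongs to $K$. If also $j_{K'}\in J$, then $i_{K'}$ is within $\delta/4+2\sqrt\kappa\le\delta/2$ of $i_K$, so $K'=K$. This forces $J=K\cup\{j_K\}$, a contradiction. Hence $J\subseteq S$. Its small diameter forces it to meet $S\setminus N$, which proves the claim.

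**Step 5: build the script.** Put $L=\frac{\ell+1}2\ln(12n^{\ell+1})$. Let $D$ concatenate:

1. $\ell+1$ copies of $\sigma_J$ for every conflict set $J$;
2. $\lceil32L/\delta^2\rceil$ copies of the script $D_H$ from Lemma 7;
3. if $s\ge1$, $\lceil2nL/(\kappa s)\rceil$ copies of the Lemma 7 script for the crowded points;
4. all the scripts $E^K$.

In units of $C$, these parts cost at most $(\ell+1)\binom n{\ell+1}$, $O(\ell^2nL)$, $O(\ell^7nL)$, and $O(\ell^4n)$. Since $L=O(\ell^2\log n)$, the total is as claimed.

**Step 6: compare the values.** By Steps 2 and 4, every ordinary $J$ contains a pair whose affinity under parts 2 and 3 is at most $e^{-L}$. Equations (1) and (2) give
$$o_J(D)\le\rho_J(D)\le\frac{\rho_J(A)^{\ell+1}}{12n^{\ell+1}}\le\frac{o_J(A)}{4n^{\ell+1}}.$$
Let $\Sigma$ be the sum of $o_J(D)$ over ordinary sets. Then $\Sigma\le\frac14\max_{J\text{ ordinary}}o_J(A)$, which is at most $s/4$ if $s\ge1$.

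If $s=0$, then $S=N$ and all its points are quiet. Given an ordinary $J$, replace each $j_K\in J$ by a point $i\in K\setminus J$, which exists because $J$ is ordinary. Each replacement changes $o_J(A)$ by at most $t_{ij_K}(A)\le g_i$. The result is a conflict set in $N$, so $o_J(A)\le\omega+\Gamma$.

In both cases, $\Sigma\le s/4+\omega+\Gamma$. The other conflict sets in $S'$ satisfy $o_{K\cup\{j_K\}}(D)\le1-t_{i_Kj_K}(E^K)$. By (4), (9), and (8),
$$\Phi_H(D)\ge\Phi_{S'}(D)\ge|N|+s+2\ell\Gamma-\Sigma\ge|N|+3s/4-\omega+\ell\Gamma\ge\Phi_H(A).\qquad∎$$

## C PROOF OF THE LOWER BOUND IN THEOREM 3

**Step 1: the interface.** Put $b=\lfloor(\ell+1)/2\rfloor$ and $T=(b+1)\binom n{\ell+1}$. Fix $\eta>0$, let $m=\lceil T/\eta\rceil$, and take $0<\theta\le1/2$.

One tool is a *scan* of cost $\eta$, which returns a pair $(J,B)$. Under hypothesis $h$, the set $J$ is a uniformly random conflict set containing $h$. With probability $1-\theta$, the set $B$ is a uniformly random $b$-subset of $J$ avoiding $h$. Otherwise it is a uniformly random $b$-subset of $J$ containing $h$.

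Each pair $(J,B)$ also has a unit-cost *test*, which names a member of $J$ to discard. If $h\notin J$, its answer is uniform. If $h\in J$, it names $h$ with probability $\theta^m$ when $h\in B$, and with probability $\theta^{m+1}$ when $h\notin B$. With the remaining probability it names a uniformly random other member.

An adaptive policy scans, runs the indicated test, and lists the $\ell$ remaining members of $J$. It costs $1+\eta$ and errs with probability at most $2\theta^{m+1}$.

**Step 2: every cheap script has an ambiguous transcript.** A script of cost less than $T$ makes at most $m$ scans, and some conflict set $J$ receives at most $b$ tests. Write these tests as $(J,B_1),\dots,(J,B_r)$. Choose distinct $j_v\in B_v$, which is possible because $r\le b$. Since $2b\le\ell+1$, there is a $b$-set $B\subseteq J$ avoiding all the $j_v$.

Consider the following transcript. Every scan returns $(J,B)$, the $v$-th test for $J$ names $j_v$, and every test for another set $J'$ names a fixed member of $J'\setminus J$.

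Under $j_v$, one response has probability $\theta^m$. Under a member of $B$, at most $m$ responses have probability of order $\theta$. Under every member of $J$, all remaining factors are bounded below independently of $\theta$. Thus $o_J\ge c\theta^m$, with $c>0$ depending only on $n,\ell,\eta$.

By (4), the script errs with probability at least $c\theta^m/n$. This exceeds $2\theta^{m+1}$ for small $\theta$, so $R\ge T/(1+\eta)$. Let $\eta\to0$ for the general bound, and take $\eta=1$ for unit costs. ∎

## D PROOFS OF THE INFINITE-RATE RESULTS

**Step 1: weights that recognize cycles.** Form a directed graph on $\mathbb Z_k\times\{1,\dots,m\}$ with all arcs $(s,i)\to(s+1,j)$. Choose numbers $\alpha_v\in(0,1/2)$, one per vertex, that together with $1$ are linearly independent over $\mathbb Q$. Give the arc $v\to v'$ the weight
$$1+\alpha_{v'}-\alpha_v>1/2.$$
A multiset of arcs has total weight $k$ exactly when it has $k$ arcs and every vertex has equal in-degree and out-degree. Every directed cycle has length divisible by $k$, so these multisets are precisely the directed $k$-cycles.

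Only finitely many totals lie below $k$. Let $k^-$ be the largest.

**Step 2: the interface.** Subtract from $\varphi$ its tangent at $1$, and call the result $\tilde\varphi$. By convexity and the hypothesis of Theorem 5, there is $\gamma>1$ such that $\tilde\varphi$ vanishes on an open interval containing $[1,\gamma)$ and is positive on $(\gamma,\infty)$. Choose $\lambda>1$ with $\lambda^{k^-}<\gamma<\lambda^k$.

Tool $i$ may return any arc whose tail has the form $(s,i)$. An arc of weight $w$ has probability $\theta^w$ under hypotheses in $B_0$ and $(\lambda\theta)^w$ under those in $B_1$. For small $\theta>0$ these probabilities sum to less than one, and the remainder goes to a null response. Under any other hypothesis, every tool reveals that hypothesis.

**Step 3: the value counts cycles.** Fix a deterministic policy with at least one call, and let $P_0,P_1$ be its transcript laws under $B_0,B_1$. With optimal terminal actions, its value is
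$$V_0+\sum_\tau P_0(\tau)\,\tilde\varphi\big(P_1(\tau)/P_0(\tau)\big),$$
where $V_0=\varphi(1)+\sum_{h\notin B_0\cup B_1}p_h\max_au(a,h)$.

As $\theta\to0$, a transcript of total weight $w$ has $P_0=(1+o(1))\theta^w$ and $P_1/P_0\to\lambda^w$. If $w<k$, its term is exactly zero for small $\theta$. If $w>k$, its term is $o(\theta^k)$. The value is therefore
$$V_0+\nu\,\tilde\varphi(\lambda^k)\,\theta^k+o(\theta^k),$$
where $\nu$ counts the transcripts whose arcs form a $k$-cycle.

**Step 4: count.** For a script with $T$ calls, such a transcript is determined by which call supplies the arc leaving each layer. Hence $\nu\le T^k$.

An adaptive policy with $k$ calls starts with tool $1$. After an arc with head $(s,j)$ it calls tool $j$, and after any other response it calls tool $1$. Each of the $m^{k-1}$ directed $k$-cycles through $(0,1)$ gives a transcript, so $\nu\ge m^{k-1}$.

There are finitely many scripts with $T^k<m^{k-1}$, and the empty script is no better than a one-call script. For small $\theta$, the adaptive policy beats them all. This proves Theorem 5. ∎

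**Proof of Corollary 6.** Theorem 3 covers the uniform prior. For any other prior, choose a conflict set $J$ and $i\in J$ with $p_i>\underline p:=\min_{h\in J}p_h$. With $B_0=\{i\}$ and $B_1=J\setminus\{i\}$,
$$\varphi(y)=p_i+y\,p(B_1)-\min\{p_i,y\underline p\}.$$
Its only kink is at $p_i/\underline p>1$, so Theorem 5 applies.

For a general utility, merge duplicate actions. Outside finitely many hyperplanes, the prior has a unique optimal action. Choose $h$ under which that action is not optimal, and take $B_1=\{h\}$ and $B_0=H\setminus\{h\}$. Then $\varphi$ is affine near $1$ and has a larger slope for large $y$. Theorem 5 applies again. ∎

## E ELEMENTARY CASES

**Proof of Proposition 2.** Calling each tool $q$ exactly $\lfloor C/c_q\rfloor$ times costs at most $mC$. The stored responses suffice to simulate any adaptive policy of budget $C$.

For deterministic tools, prune an optimal decision tree so that every internal node has at least two reachable children. The tree has at most $n$ leaves, so at most $\lfloor n/2\rfloor$ internal nodes have only leaves as children. The paths from the root through these nodes contain every query in the tree, and each costs at most $C$. Their concatenation simulates the tree.

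For tightness, split $H$ into $\lfloor n/2\rfloor$ pairs and at most one singleton. A scan of cost $\eta$ reveals the part containing $h$. Each pair has a unit-cost test indicating whether $h$ is its first member. Adaptive identification is perfect at cost $1+\eta$, whereas a perfect script needs every test. Let $\eta\to0$. ∎
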